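# Sharp Noise Thresholds for Bivariate Causal Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small noise is often regarded as the easy case for inferring causal direction. We determine how small it may be in additive-noise models with an unknown increasing, nonlinear mechanism of Hölder smoothness $\beta>1$. From $n$ observations with noise level $\sigma_n\to0$, one can consistently decide between $X\to Y$, $Y\to X$ and a hidden common cause if and only if $\sigma_n\gg n^{-(\beta+1)}(\log n)^{1-\lfloor\beta\rfloor}$. Below this threshold, noise of any distribution is indistinguishable from no noise, and every method fails on a generic fixed mechanism. Above it, a rule based on tight clusters of observations succeeds without knowing the size or the law of the noise. For $\beta\ge2$ we also find the phase diagram for nearly linear mechanisms, which has three distinct regimes.

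## 1 Introduction

An additive-noise model (ANM) $Y=f(X)+\sigma\varepsilon$ generically identifies the direction between two variables (Hoyer et al., 2009; Peters et al., 2014). Several criteria are justified in the limit of small noise, including the comparison of regression errors (Blöbaum et al., 2018) and the detection of confounders (Janzing et al., 2009). El Bouchattaoui (2026) lets $\sigma=\sigma_n$ decrease with the sample size and proposes Topological Residual Asymmetry (TRA), which reads the direction from short-range spacings in residual clouds. That work aims to orient nearly deterministic pairs, to recognize confounding, and to abstain in ambiguous cases such as nearly linear ones.

We ask when any method can meet these aims. We consider invertible mechanisms, for which the noiseless curve is a graph over both axes and the evidence must come from the noise. For a fixed amount of nonlinearity, the critical noise level is

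$$\sigma_n^\star=\frac{1}{n^{\beta+1}(\log n)^{\lfloor\beta\rfloor-1}}.\tag{1}$$

Direction and confounding can be learned exactly when $\sigma_n/\sigma_n^\star\to\infty$ (Theorem 3.5). This level is at least $n$ times smaller than $n^{-\beta}$, the accuracy with which $f$ can be recovered even from noiseless data. The direction thus remains learnable long after typical fitted residuals consist almost entirely of interpolation error.

Below the threshold, uncertainty about $f$ absorbs the noise completely (Theorem 3.6). Every rule then fails on a generic fixed mechanism (Corollary 3.7). In particular, the small-noise guarantee stated for TRA cannot hold for monotone mechanisms.

Finally, we let the nonlinearity $\delta$ vanish too. For $\beta\ge2$ and $\sigma\ll1/n$, the required sample size is, at the level of exponents,

$$\max\Big\{\delta^{-2},\ \ (\sigma\delta^2)^{-1/(\beta+1)},\ \ \sigma^{-1/(2\beta)}\delta^{-1-1/(4\beta)}\Big\}.\tag{2}$$

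Each term dominates in some region (Theorem 3.8).

## 2 Related Work

Consistency of ANM procedures for a fixed distribution was proved by Kpotufe et al. (2014) and Mooij et al. (2016). Jakobsen et al. (2022) give sufficient conditions under a vanishing identifiability gap, and Kap et al. (2021) study the noise level experimentally. We know of no earlier matching bounds for vanishing noise. Information-geometric inference (Janzing et al., 2012) orients noiseless pairs by postulating a relation between the mechanism and the law of the cause. We make no such postulate.

Our confounded model is that of Janzing et al. (2009). They observed that, for small noise, conditional moments at points of different slope reveal how the noise is divided between the variables. Identity (4) below is their observation. Their analysis concerns the population distribution.

Our estimators build on difference-based variance estimation. Aronow and Lopatto (2026) and Dobriban et al. (2026) correct close-pair differences with local polynomials. They keep the variance bounded away from zero, but their bias bounds already suggest the power $n^{-(\beta+1)}$ in (1). The logarithm comes from nested clusters of more than two points. Cardinal polynomials also appear in the lower bound of Aronow and Lopatto, which matches moments using rough designs and covariate-dependent errors. Our main lower bound keeps the design and the noise law fixed and moves the prior instead.

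For the near-linear regime we borrow two further tools. One is the projection-kernel bias correction of Robins et al. (2008). The other is the use of random bumps to imitate variance (Wang et al., 2008; Shen et al., 2020).

## 3 Theoretical Setup

Standard facts are collected in Appendix A, and all proofs are in Appendix B. We observe $n$ independent copies of

$$X=T+\sigma\xi,\qquad Y=f(T)+\sigma\varepsilon.\tag{3}$$

Fix $\beta>1$ and $L\ge4$, and put $k=\lfloor\beta\rfloor$ and $\kappa=\min(1,\beta-1)$. The norm $\|g\|_{C^a}$ is the sum of the supremum norms on $\mathbb R$ of $g,\dots,g^{(\lceil a\rceil-1)}$ and the $(a-\lceil a\rceil+1)$-Hölder seminorm of the last of these. Let $\mathcal B$ be the Banach space with norm $\|f\|_{\mathcal B}=|f(0)|+\|f'\|_{C^{\beta-1}}$. Throughout, $U$ is uniform on $[0,1]$.

**Assumption 3.1 (Mechanism).** $\|f'\|_{C^{\beta-1}}\le L$, $f'\ge1/L$, and $\operatorname{sd}f'(U)\ge\delta$.

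**Assumption 3.2 (Design).** $T$ has a density $p$ on $[0,1]$ with $1/L\le p\le L$ and $|p(x)-p(x')|\le L|x-x'|^\kappa$.

**Assumption 3.3 (Noise).** $T,\xi,\varepsilon$ are independent. The noises are centered, with $\operatorname{Var}\xi=\theta$ and $\operatorname{Var}\varepsilon=1-\theta$. Both $\mathbb Ee^{\xi^2/L^2}$ and $\mathbb Ee^{\varepsilon^2/L^2}$ are at most $2$.

**Remarks.** The case $\theta=0$ is the ANM $Y=f(X)+\sigma\varepsilon$. The case $\theta=1$ is the ANM $X=f^{-1}(Y)+\sigma\xi$. Otherwise $T$ is a hidden common cause. The noises need not have densities. We take $0<\delta\le\delta_0$, where the constant $\delta_0(\beta)$, fixed in Appendix B.2, ensures that the class is nonempty.

**Definition 3.4 (Labels and risk).** The label is $X\to Y$ if $\theta=0$, $Y\to X$ if $\theta=1$, and *confounded* if $\theta\in[1/L,1-1/L]$. Let $R_n(\sigma,\delta)$ be the minimax probability, over randomized rules, of not returning the true label under Assumptions 3.1–3.3. Let $R_n^{\rm dir}\le R_n$ be the same risk restricted to $\theta\in\{0,1\}$.

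**The profile of the tube.** The data lie in a thin tube around the graph of $f$, with

$$\operatorname{Var}(Y\mid X=x)\approx\sigma^2v(x),\qquad v(x):=1-\theta+\theta f'(x)^2.\tag{4}$$

Regressing the squared thickness on the squared slope therefore recovers $\theta$. The difficulty is to measure the thickness.

**Cluster contrasts.** For $m\ge1$, call a cell $[l/n,(l+1)/n)$ an *$m$-cluster* if it contains exactly $m+2$ of the $X_i$ and their rescaled positions $u_i=nX_i-l$ have range at least $1/2$. With indices running over the cell, its weights and its contrast are

$$w_i=\prod_{i'\ne i}(u_i-u_{i'})^{-1},\qquad Z=\frac{\sum_iw_iY_i}{\|w\|_2}.$$

**Algorithm 1** (with integer parameters $J$ and $M$).

1. Form the windows $W_j=[j/J,(j+1)/J)$ for $1\le j\le J-2$.
2. Among the $m$-clusters inside $W_j$, select the $Mm^2$ with largest $\|w\|_2$. Let $V_{j,m}$ be their average of $Z^2$, or $\infty$ if there are too few. Put $V_j=\min_mV_{j,m}$.
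3. Let $a_j$ be the slope of the chord joining the leftmost and rightmost observations in $W_j$.
4. Fit $V_j\approx b_0+b_1a_j^2$ by least squares, and put $\hat\theta=b_1/(b_0+b_1)$.
5. Return the label whose set of $\theta$ values is nearest to $\hat\theta$. Abstain if $\hat\theta$ is undefined.

**Core intuition.** If one point of a $k$-cluster has neighbors at rescaled distances $d_1,\dots,d_k$, then $f$ contributes $O(n^{-\beta}d_1\cdots d_k)$ to $Z$. The noise contributes order $\sigma$. The product $d_1\cdots d_k$ falls below $u$ with probability of order $u\log^{k-1}(1/u)$. Among $n$ cells, the smallest product therefore has order $1/(n\log^{k-1}n)$, which suggests (1).

**Theorem 3.5 (Sharp threshold).** *Fix $\beta>1$ and $\delta$, and let $0<\sigma_n\to0$.*

1. *$R_n(\sigma_n,\delta)\to0$ if and only if $\sigma_n/\sigma_n^\star\to\infty$. The same holds for $R_n^{\rm dir}$.*
2. *If $\sigma_n/\sigma_n^\star\to0$, then $R_n^{\rm dir}\to1/2$ and $R_n\to2/3$, the risks of random guessing.*
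3. *For each $\alpha>0$ there are $J,M,K,n_0$ such that Algorithm 1 returns the true label with probability at least $1-\alpha$ whenever $n\ge n_0$ and $K\sigma_n^\star\le\sigma\le1/K$. The parameters $J,M$ depend only on $(\alpha,\delta,L,\kappa)$. In particular, one rule serves all $\beta\ge2$.*

### 3.1 Below the threshold: forced abstention

The impossibility holds near every mechanism and for every noise law, even a known or discrete one. Write $P^n_{f,\sigma}$ for the law of the sample from (3).

**Theorem 3.6 (The noise is invisible).** *Let $f_0\in\mathcal B$, let $r>0$, and let $p$ be a Lipschitz density on $[0,1]$. There are priors $\Pi_n$ on $\{f:\|f-f_0\|_{\mathcal B}\le r\}$ such that, whenever $\sigma_n=o(\sigma_n^\star)$,*

$$\operatorname{TV}\Big(\int P^n_{f,\sigma_n}\,d\Pi_n(f),\ \int P^n_{f,0}\,d\Pi_n(f)\Big)\to0.$$

*The convergence is uniform over all joint laws of $(\xi,\varepsilon)$, independent of $T$, with $\mathbb E(\xi^2+\varepsilon^2)\le1$.*

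Consider a rule that may abstain and that reports a wrong label with probability at most $\alpha$ throughout the class. When the priors lie in the class, the theorem forces it to abstain under them with probability at least $1-3\alpha-o(1)$. Failure also occurs for mechanisms that do not change with $n$.

**Corollary 3.7 (Generic failure).** *Let $p$ be uniform, let the noise be Gaussian, and let $0<\sigma_n=o(\sigma_n^\star)$. For any sequence of rules, let $\operatorname{err}_n(f)$ be the sum of its probabilities of missing the true label at $\theta=0$ and at $\theta=1$. Then $\limsup_n\operatorname{err}_n(f)\ge1$ on a dense $G_\delta$ subset of $\{f\in\mathcal B:\inf f'>0\}$.*

**Consequence for TRA.** The small-noise theorem of El Bouchattaoui (2026) allows monotone $f$ and puts no lower bound on $\sigma_n$. Below (1), nearest-neighbor regression meets its accuracy requirement of $o(n^{-2/3})$. Corollary 3.7 rules out a guarantee of this form. The argument given there treats the copula map as Lipschitz uniformly in $n$. For monotone $f$, however, the oracle reverse residual has size $\sigma_n$, and the copula map stretches it back to unit size.

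### 3.2 Near-linear regime

For $s,t>0$ define

$$\mathcal E(s,t)=\min\Big\{1-2t,\quad \beta+1-s-2t,\quad 2-2t-\frac{s+t/2}{\beta}\Big\}.$$

**Theorem 3.8 (Phase diagram).** *Let $\beta\ge2$, $\sigma=n^{-s}$ and $\delta=n^{-t}$, with $s>1$ and $t>0$. If $\mathcal E(s,t)>0$, then $R_n(\sigma,\delta)\to0$. If $\mathcal E(s,t)<0$, then $R_n^{\rm dir}(\sigma,\delta)\to1/2$.*

This is the precise form of (2). The first term is the cost of detecting a relative change $\delta$ in a variance. The second accounts for the few observations at which the noise can be seen. The third arises because fine oscillations of $f$ can imitate the profile (4). The second term gives the boundary for $t\le(2\beta-2)/(4\beta-3)$, and the third gives it from there to $t=1/2$. In every regime, recognizing confounding has the same exponent as finding the direction.

For $s<1$ the direction is trivial at every $t$. Some $X_i$ then leaves $[0,1]$ with probability tending to one if $\theta=1$, and none does if $\theta=0$. Our rules do not use this edge effect.

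**Conclusion.** We have located the smallest noise at which direction and confounding can be learned, including the logarithmic factor, and shown how it moves as the mechanism becomes linear. Theorem 3.8 determines exponents only, and its rule is tuned to $(\beta,\sigma,\delta)$. Adaptation in that regime, its analogue for $1<\beta<2$, and vector-valued variables are not treated here.

## Impact Statement

This work is theoretical and reports no experiments. It identifies settings in which a reported causal direction cannot be supported by the additive-noise assumption alone. Its positive guarantees depend on model (3).

## A Background

Constants $c,C>0$ may change between lines and never depend on $n$ or $\sigma$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.

### A.1 Distances between laws

Let $\operatorname{ov}(P,Q)=1-\operatorname{TV}(P,Q)$ be the mass of $P\wedge Q$. The two error probabilities of any test sum to at least $\operatorname{ov}(P,Q)$. If a variable has the same law in two models, their total variation is at most the average total variation given that variable. If $\operatorname{ov}(P_z,Q_z)\ge a$ for all $z$, then

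$$\operatorname{ov}\Big(\int P_z\,d\mu,\int Q_z\,d\nu\Big)\ge a\operatorname{ov}(\mu,\nu),\tag{5}$$

because both mixtures dominate $\int(P_z\wedge Q_z)\,d(\mu\wedge\nu)$. Pinsker's inequality and the Gaussian entropy formula give

$$\operatorname{TV}\big(N(0,I+E),N(0,I)\big)\le C\|E\|_F.\tag{6}$$

Let $\varepsilon\sim N(0,1)$, and let $H\in C^1$ satisfy $c\le H'\le C$. A change of variables and Gaussian integration by parts give, as in Talagrand (1996),

$$\operatorname{KL}\big(H(\varepsilon)\,\|\,\varepsilon\big)=\mathbb E\Big[\tfrac12(H(\varepsilon)-\varepsilon)^2+H'(\varepsilon)-1-\log H'(\varepsilon)\Big].\tag{7}$$

### A.2 Divided differences

For nodes $u_0<\dots<u_{k+1}$, the sum $\sum_iw_ig(u_i)$ is the divided difference of order $k+1$. It equals the difference of two divided differences of order $k$, divided by $u_{k+1}-u_0$. Each of these is an average of $g^{(k)}/k!$ when $g^{(k-1)}$ is absolutely continuous (de Boor, 2005).

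For $g(u)=f((l+u)/n)$, the essential oscillation of $g^{(k)}$ on $[0,1]$ is at most $2Ln^{-\beta}$, including when $\beta=k$. Every $k$-cluster therefore satisfies

$$\Big|\sum_iw_if(X_i)\Big|\le4Ln^{-\beta}.\tag{8}$$

### A.3 Two counting facts

Since $-\log U$ is exponential, for $0<u\le1$,

$$\operatorname{Vol}\{y\in(0,1)^m:y_1\cdots y_m\le u\}=u\sum_{j=0}^{m-1}\frac{\log^j(1/u)}{j!}.\tag{9}$$

Now take $n$ i.i.d. points and disjoint cells of probability at most $C/n$. Fix $m\ge1$. Let $B_c$ indicate that cell $c$ contains exactly $m$ points and that they form a configuration in a prescribed set. With $\pi_c=\mathbb EB_c$,

$$\operatorname{Var}\sum_cz_cB_c\le C\sum_c\pi_cz_c^2.\tag{10}$$

Indeed, for distinct cells of probabilities $a$ and $a'$, with $(n)_m$ the falling factorial,

$$\mathbb EB_cB_{c'}=\pi_c\pi_{c'}\frac{(n)_{2m}}{(n)_m^2}\frac{(1-a-a')^{n-2m}}{[(1-a)(1-a')]^{n-m}}=\pi_c\pi_{c'}\big(1+O(1/n)\big).$$

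The bound follows from Cauchy–Schwarz and $\sum_c\pi_c\le n$.

## B Proofs

### B.1 Theorem 3.6 and Corollary 3.7

**The prior.** Put $\gamma=(\beta+k+1)/2$, so that $\beta<\gamma<k+1$. Let $\varphi$ be smooth, supported in $(-1,1)$, and equal to $1$ on $[-\frac12,\frac12]$. Put $\psi_a(u)=u^a\varphi(u)$ and

$$G_\zeta(x)=c_rn^{-\beta}\sum_{j\ge0}2^{-j\gamma}\sum_{l\in\mathbb Z}\sum_{a=0}^k\zeta_{jla}\,\psi_a(2^jnx-l)=:\langle\Phi(x),\zeta\rangle.$$

The coordinates of $\zeta$ are i.i.d. with density $\cos^2(\pi z/2)$ on $[-1,1]$.

At each $x$ and each level, at most two values of $l$ contribute. Level $j$ therefore has $C^\beta$ norm at most $Cc_r2^{-j(\gamma-\beta)}$, which is summable. Choose $c_r>0$, independent of $n$, so that always $\|G_\zeta\|_{\mathcal B}\le r$. Summing first derivatives gives

$$\|G_\zeta'\|_\infty\le Cn^{1-\beta},\qquad\|\Phi(x)-\Phi(x')\|_{\ell^1}\le Cn^{1-\beta}|x-x'|.\tag{11}$$

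Let $\Pi_n$ be the law of $F=f_0+G_\zeta$. Constants in this subsection may depend on $r$, $f_0$ and $p$.

**Auxiliary lemmas.** For distinct points $x_1,\dots,x_n$, let $d_{i,m}$ be the $m$-th smallest of the numbers $\min(1,n|x_i-x_{i'}|)$, $i'\ne i$. Put

$$\rho_i=d_{i,1}\cdots d_{i,k}\,d_{i,k+1}^{\gamma-k},\qquad\tau=n^\beta\sigma,\qquad\lambda(u)=u\log^{k-1}(e/u).$$

**Lemma B.1 (Tight clusters are rare).** *Fix $x_i$, and let the other points be i.i.d. with a bounded density. Then $\mathbb E\min(1,u^2/\rho_i^2)\le C\lambda(u)$ for $0<u\le1$.*

**Lemma B.2 (Affine perturbations).** *Let $\zeta\in\mathbb R^N$ have i.i.d. coordinates as above. For every vector $b$ and matrix $D$,*

$$\operatorname{TV}(\zeta+b+D\zeta,\ \zeta)\le C(|b|+\|D\|_F),$$

*with $C$ independent of $N$.*

**Lemma B.3 (Absorption).** *Fix distinct $x_1,\dots,x_n$. Let $\Delta_i(\zeta)=b_i+\langle m_i,\zeta\rangle$, where $|b_i|+\|m_i\|_{\ell^1}\le s_i$. Then*

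$$\operatorname{TV}\Big(\big(G_\zeta(x_i)+\Delta_i(\zeta)\big)_{i\le n},\ \big(G_\zeta(x_i)\big)_{i\le n}\Big)\le Cn^\beta\Big(\sum_i\frac{s_i^2}{\rho_i^2}\Big)^{1/2}.$$

**Proof of Theorem 3.6.**

*Step 1 (move the observations onto the curve).* Condition on all $(T_i,\xi_i,\varepsilon_i)$, and put $\Xi_i=|\xi_i|+|\varepsilon_i|$. Then $Y_i=F(X_i)+\Delta_i$, where

$$\Delta_i=F(T_i)-F(X_i)+\sigma\varepsilon_i.$$

This is affine in $\zeta$. By (11), Lemma B.3 applies at the points $X_i$ with $s_i=C\sigma\Xi_i$. After averaging, the distance between the laws of $(X_i,Y_i)_i$ and $(X_i,F(X_i))_i$ is at most

$$C\,\mathbb E\min\Big\{1,\Big(\sum_i\frac{\tau^2\Xi_i^2}{\rho_i^2}\Big)^{1/2}\Big\}\le C\Big(\sum_i\mathbb E\Big[(1+\Xi_i^2)\min\Big(1,\frac{\tau^2}{\rho_i^2}\Big)\Big]\Big)^{1/2}\le C\sqrt{n\lambda(\tau)}.$$

The last step uses Lemma B.1 given $(T_i,\xi_i,\varepsilon_i)$. It applies because the density of $X$ is at most $\sup p$.

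*Step 2 (restore the design).* Extended by zero, $p$ has bounded variation, so $\operatorname{TV}(X,T)\le C\sigma$. Replacing $(X_i,F(X_i))_i$ by $(T_i,F(T_i))_i$ thus costs at most $Cn\sigma\to0$.

*Step 3 (conclude).* With $\Lambda=\sigma_n/\sigma_n^\star\to0$, we have $\tau=\Lambda/(n\log^{k-1}n)$. Hence $n\lambda(\tau)\le\Lambda(C+\log(1/\Lambda))^{k-1}\to0$. ∎

**Proof of Corollary 3.7.** The set $\mathcal M=\{f:\inf f'>0\}$ is open in $\mathcal B$, so it is a Baire space. Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density and $g=f^{-1}$. The two densities of $(X,Y)$ are

$$p(x)\phi_\sigma(y-f(x))\qquad\text{and}\qquad p(g(y))g'(y)\phi_\sigma(x-g(y)).$$

Both converge almost everywhere along a convergent sequence in $\mathcal M$. By Scheffé's lemma, $\operatorname{err}_n$ is continuous. Hence $O_N=\bigcup_{n\ge N}\{\operatorname{err}_n>1-1/N\}$ is open.

By Theorem 3.6, every ball in $\mathcal M$ carries priors with $\int\operatorname{err}_n\,d\Pi_n\ge1-o(1)$. So $O_N$ is dense, and $\bigcap_NO_N$ is the required set. ∎

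#### Proofs of the lemmas

**Lemma B.1.** Suppose $\rho_i\le u<1$. Then, for some $1\le m\le k+1$, there are $m$ other points whose rescaled distances $y_1,\dots,y_m\in(0,1)$ from $x_i$ satisfy

$$y_1\cdots y_m\le u\quad(m\le k),\qquad\text{or}\qquad y_1\cdots y_k\,y_{k+1}^{\gamma-k}\le u\quad(m=k+1).$$

There are at most $n^m$ ordered tuples, and each rescaled distance has density at most $C/n$. The probability is therefore at most $C$ times the sum of the volumes of these sets.

For $m\le k$, (9) bounds the volume by $C\lambda(u)$. For $m=k+1$, integrating first over $y_1,\dots,y_k$ gives the bound $C\lambda(u)\int_0^1y^{-(\gamma-k)}dy\le C\lambda(u)$, since $\gamma-k<1$. Thus $\mathbb P(\rho_i\le u)\le C\lambda(u)$, and

$$\mathbb E\min(1,u^2/\rho_i^2)\le\int_0^1\mathbb P(\rho_i\le u/\sqrt y)\,dy\le C\lambda(u)\int_0^1y^{-1/2}dy.\qquad∎$$

**Lemma B.2.** We may assume $\|D\|_F\le1/2$. The joint density $q$ of $\zeta$ is $C^1$ with compact support. For $0\le t\le1$, let $q_t$ be the density of $\zeta+t(b+D\zeta)$. The continuity equation and an affine change of variables give

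$$\int|\partial_tq_t|=\int\big|\operatorname{div}\big(q(z)(b'+D'z)\big)\big|\,dz,$$

where $b'=(I+tD)^{-1}b$ and $D'=(I+tD)^{-1}D$. These satisfy $|b'|\le2|b|$ and $\|D'\|_F\le2\|D\|_F$.

In terms of the scores $S_a=-\pi\tan(\pi\zeta_a/2)$, the right side equals

$$\mathbb E\Big|\sum_ab'_aS_a+\sum_aD'_{aa}(1+\zeta_aS_a)+\sum_{a\ne a'}D'_{aa'}S_a\zeta_{a'}\Big|.$$

The variables $S_a$, $\zeta_a$ and $1+\zeta_aS_a$ are centered and square integrable. Within each sum, distinct terms are orthogonal, except for the pairs $(a,a'),(a',a)$ in the third. Each sum therefore has $L^2$ norm at most $C(|b'|+\|D'\|_F)$. Integrate over $t$. ∎

**Lemma B.3.**

*Step 1 (change one value only).* Fix $i$ and write $d_m=d_{i,m}$. Choose $j$ with $d_{k+1}/4<2^{-j}\le d_{k+1}/2$. Let $l$ be an integer nearest to $2^jnx_i$, and put $u_{i'}=2^jnx_{i'}-l$. Then $\varphi(u_i)=1$.

Let $\mathcal N=\{i'\ne i:|u_{i'}|<1\}$. Every $i'\in\mathcal N$ has $n|x_i-x_{i'}|<\frac32 2^{-j}<d_{k+1}$, so $\mathcal N$ consists of some of the $k$ nearest neighbors. The polynomial

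$$\prod_{i'\in\mathcal N}\frac{u-u_{i'}}{u_i-u_{i'}}$$

has degree at most $k$. Its coefficients are at most $C\prod_{m\le k}(d_{k+1}/d_m)$ in absolute value. Multiplied by $\varphi$, it equals $1$ at $u_i$ and $0$ at all other $u_{i'}$.

Hence there is a coefficient vector $\ell_i$, supported on the block $(j,l)$, with

$$G_{\ell_i}(x_{i'})=\mathbf 1\{i'=i\},\qquad|\ell_i|\le Cn^\beta2^{j\gamma}\frac{d_{k+1}^k}{d_1\cdots d_k}\le\frac{Cn^\beta}{\rho_i}.$$

Any other index that uses this block belongs to $\mathcal N$. Each block is therefore used at most $k+1$ times, and for all real $z_i$,

$$\Big|\sum_iz_i\ell_i\Big|^2\le(k+1)\sum_iz_i^2|\ell_i|^2.\tag{12}$$

*Step 2 (move the coefficients).* Put $\zeta'=\zeta+\sum_i\Delta_i(\zeta)\ell_i=\zeta+b+D\zeta$. Then $G_{\zeta'}(x_i)=G_\zeta(x_i)+\Delta_i(\zeta)$. Applying (12) to $b$ and to each column of $D$ gives

$$|b|^2+\|D\|_F^2\le Cn^{2\beta}\sum_i s_i^2/\rho_i^2.$$

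Only finitely many coordinates move. Condition on the others, $\zeta_{\rm out}$, and apply Lemma B.2 with shift $b+D_{\rm out}\zeta_{\rm out}$, where $D_{\rm out}$ consists of the corresponding columns. Since $\mathbb E|D_{\rm out}\zeta_{\rm out}|^2\le\|D\|_F^2$, we obtain $\operatorname{TV}(\zeta',\zeta)\le C(|b|+\|D\|_F)$. ∎

### B.2 Theorem 3.5

**Auxiliary lemmas.** Let $\omega(x)=c_0\sin x$, with $c_0$ chosen so that $\operatorname{sd}(\omega(U)^2)=6$. Define $f_\delta$ by

$$f_\delta(0)=0,\qquad f_\delta'=(1+\delta\omega^2)^{1/2}.$$

Fix $\delta_0$ so that, for $\delta\le\delta_0$, we have $\|f_\delta'-1\|_{C^{\beta-1}}\le C\delta\le1/4$ and $\operatorname{sd}f_\delta'(U)\ge2\delta$. Take the prior $F=f_\delta+G_\zeta$ with $r=1/4$. By (11), $F$ satisfies Assumption 3.1 for large $n$ whenever $n^{1-\beta}=o(\delta)$.

The constants in the next two lemmas do not depend on $\delta$.

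**Lemma B.4 (Tube profile).** *Put $e=(Y-f(X))/\sigma$. Under Assumptions 3.1–3.3, for small $\sigma$ and uniformly in $x\in[\sigma\log(1/\sigma),\,1-\sigma\log(1/\sigma)]$, the density of $X$ is $p(x)+O(\sigma^\kappa)$, and*

$$\mathbb E[e\mid X=x]=O(\sigma^\kappa),\qquad\mathbb E[e^2\mid X=x]=v(x)+O(\sigma^\kappa),\qquad\mathbb E[e^4\mid X=x]\le C.$$

**Lemma B.5 (Comparing the directions).** *Take uniform $p$ and Gaussian noise. In this lemma, let $X_i$ be i.i.d. uniform and let $\varepsilon_i$ be independent standard normals.*

*(a) The sample law for $f=f_\delta$ and $\theta=1$ is within $Cn\sigma$ in total variation of the law of $\big(X_i,\ f_\delta(X_i)+\sigma f_\delta'(X_i)\varepsilon_i\big)_i$.*

*(b) Let $Q_0,Q_1$ be the sample laws at $\theta=0,1$, mixed over $F$. Suppose $n^{1-\beta}\le\delta$. For any index set $S$ determined by $(X_i)_i$, put $\Sigma=\sum_{i\notin S}\tau^2/\rho_i^2$. Then*

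$$\operatorname{ov}(Q_0,Q_1)\ge\mathbb E\Big[\max\big\{c^{|S|},\,1-C\delta\sqrt{|S|}\big\}\big(1-C\delta\sqrt\Sigma\big)_+\Big]-n\sigma-C(n^{1-\beta}+\sigma)\sqrt{\mathbb E|S|}.$$

**Proof of Theorem 3.5.** Steps 1–3 prove part 3, and hence sufficiency in part 1. The constants are chosen in the order $\eta,J,M,A,K,n_0$. Step 4 proves the lower bounds.

*Step 1 (reduction to local variances).* Let $x_j$ be the center of $W_j$. Since $f'\ge1/L$, we have $\operatorname{Var}(f'(U)^2)\ge4\delta^2/L^2$. The empirical variance of the values $f'(x_j)^2$ differs from this variance by $O(J^{-\kappa})$. It is therefore at least $c\delta^2$ for large $J$.

Least squares on the exact pairs $(f'(x_j)^2,v(x_j))$ returns $(1-\theta,\theta)$. Its coefficients are ratios of bounded empirical moments with denominator at least $c\delta^2$. Hence there is $\eta=\eta(\delta,L)\in(0,1)$ such that

$$|V_j/\sigma^2-v(x_j)|\le5\eta\quad\text{and}\quad|a_j-f'(x_j)|\le\eta\quad\text{for all }j\tag{13}$$

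imply $|\hat\theta-\theta|<1/(2L)$. The returned label is then correct.

Take $J$ large and $\sigma\le1/K$ small. By Lemma B.4, $\operatorname{Var}(e\mid X=x)$ is within $\eta$ of $v(x_j)$ on $W_j$, and the density of $X$ there lies in $[1/(2L),L]$.

The extreme observations of each window are at least $1/(2J)$ apart with probability tending to one. Their errors $e_i$ have bounded conditional second moments, so $|a_j-f'(x_j)|\le LJ^{-\kappa}+O_{\mathbb P}(J\sigma)$. For large $K$ and $n$, the second half of (13) thus fails with probability at most $\alpha/3$.

*Step 2 (no order underestimates the variance).* Condition on all $X_i$, and fix $(j,m)$ with $V_{j,m}<\infty$. For each selected cluster write $Z/\sigma=\mu+\nu$, where $\mu$ is the conditional mean. The variables $\nu$ are independent and centered. The weights $w/|w|$ have unit norm, so $|\mathbb E\nu^2-v(x_j)|\le\eta$ and $\mathbb E\nu^4\le C$, uniformly in $m$.

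Let $\bar\mu\ge0$ be the root mean square of $\mu$ over these clusters. Apply Chebyshev's inequality to the averages of $\mu\nu$ and of $\nu^2$. Except with probability $C/(Mm^2\eta^2)$,

$$\big|V_{j,m}/\sigma^2-v(x_j)-\bar\mu^2\big|\le2\eta\bar\mu+2\eta.$$

Choose $M$ so that these probabilities, summed over $j$ and $m$, total at most $\alpha/3$. Outside this event, every order $m$ has $V_{j,m}/\sigma^2\ge v(x_j)-3\eta$. Any order with $\bar\mu\le\eta$ also has $V_{j,m}/\sigma^2\le v(x_j)+5\eta$.

*Step 3 (order $k$ has small bias).* Put $u=A/(n\log^{k-1}n)$. Consider configurations in a cell with

- $u_0\in[0,\frac14]$ and $u_{k+1}\in[\frac34,1)$;
- $u_i=u_0+y_i$ for $1\le i\le k$, where $y_i\in(0,\frac14)$ and $y_1\cdots y_k\le u$.

These are $k$-clusters with $|w|\ge|w_0|\ge1/u$. By (9), their volume is at least $cu\log^{k-1}(1/u)\ge cA/n$ for large $n$. A cell in $W_j$ realizes such a configuration with probability at least

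$$\binom n{k+2}(2Ln)^{-(k+2)}(1-L/n)^n\,\frac{cA}n\ge\frac{c'A}n.$$

The expected number of these cells in $W_j$ is thus at least $cA/J$. By (10), for large $A$, every window contains at least $Mk^2$ of them except with probability $\alpha/3$.

All selected $k$-clusters then have $|w|\ge1/u$. By (8) and Lemma B.4,

$$|\mu|\le4LA\,\sigma_n^\star/\sigma+C\sigma^\kappa\le\eta$$

once $K$ is large. Together with Steps 1 and 2, this proves (13) with probability at least $1-\alpha$.

*Step 4 (lower bounds).* For part 2, apply Theorem 3.6 with $f_0=f_\delta$, $r=1/4$, uniform $p$, and Gaussian noises with $\theta\in\{0,\frac12,1\}$. The three mixtures are within $o(1)$ of one another. This gives the lower limits $1/2$ and $2/3$, and guessing attains them.

For necessity in part 1, suppose $\sigma_n\le K\sigma_n^\star$ along a subsequence, with $K\ge1$. Fix $A\ge1$ and take $S=\{i:\rho_i\le A\tau\}$. Then

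$$|S|+A^2\Sigma=\sum_i\min(1,A^2\tau^2/\rho_i^2).$$

Lemma B.1 with $u=AK/(n\log^{k-1}n)\ge A\tau$ bounds the expectation by $C_1AK$ for large $n$, where $C_1$ does not depend on $A$. With probability at least $1/2$, we therefore have both $|S|\le2C_1AK$ and $\Sigma\le2C_1K/A$.

Choose $A$ so that $C\delta\sqrt\Sigma\le1/2$ on this event. Lemma B.5(b) gives $\operatorname{ov}(Q_0,Q_1)\ge\frac14c^{2C_1AK}-o(1)$. Hence $R_n^{\rm dir}$ stays bounded away from zero along the subsequence. ∎

#### Proofs of the lemmas

**Lemma B.4.** Extend $p$ by zero. The density of $X$ is $p_X(x)=\mathbb Ep(x-\sigma\xi)$. Given $X=x$, the pair $(\xi,\varepsilon)$ has density $p(x-\sigma\xi)/p_X(x)$ with respect to its unconditional law. For the stated $x$,

$$|p(x-\sigma\xi)-p(x)|\le L\sigma^\kappa|\xi|^\kappa+L\,\mathbf 1\{|\xi|>\log(1/\sigma)\}.$$

The right side has $L^2$ norm $O(\sigma^\kappa)$. So $p_X(x)=p(x)+O(\sigma^\kappa)$, and the conditional density is bounded and equals $1+O(\sigma^\kappa)$ in $L^2$. Also,

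$$e=\varepsilon+\frac{f(x-\sigma\xi)-f(x)}\sigma=\varepsilon-f'(x)\xi+O(\sigma^\kappa|\xi|^{1+\kappa}).$$

Unconditionally, $\varepsilon-f'(x)\xi$ has mean $0$ and variance $v(x)$. The claims follow from Cauchy–Schwarz and the sub-Gaussian moment bounds. ∎

**Lemma B.5.**

*Step 1 (decouple the design).* At $\theta=1$ we have $Y=F(X-\sigma\xi)$. The laws of $(T+\sigma\xi,\xi)$ and $(T,\xi)$ are within $\sigma$ in total variation. At total cost $n\sigma$, we may thus take the $X_i$ uniform and $Y_i=F(X_i+\sigma\varepsilon_i)$.

*Step 2 (linearize on $S$).* Given $F$ and the design, put

$$H_i(z)=\frac{F(X_i+\sigma z)-F(X_i)}{\sigma f_\delta'(X_i)}.$$

Then $H_i(0)=0$, $c\le H_i'\le C$, and $|H_i'(z)-1|\le C(\|G_\zeta'\|_\infty+\sigma|z|)$. By (7), the relative entropy of $H_i(\varepsilon_i)$ with respect to $\varepsilon_i$ is at most $C(\|G_\zeta'\|_\infty+\sigma)^2$.

Replace $Y_i$ by $F(X_i)+\sigma f_\delta'(X_i)\varepsilon_i$ for $i\in S$. By Pinsker's inequality and (11), this costs at most $C(n^{1-\beta}+\sigma)\sqrt{\mathbb E|S|}$. With $G_\zeta=0$ and $S=\{1,\dots,n\}$, the cost is at most $C\sigma\sqrt n$, which proves (a).

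*Step 3 (absorb the rest).* Condition on the design. Both the modified model and the forward model have $Y_i=F(X_i)+\sigma z_i$ on $S$, where $z$ is independent of $\zeta$ and of the other noises. The two laws of $z$ are $\bigotimes_{i\in S}N(0,f_\delta'(X_i)^2)$ and $N(0,I)$. Their overlap is at least $c^{|S|}$, by coupling coordinatewise. It is also at least $1-C\delta\sqrt{|S|}$, by (6).

Given $z$ and the other noises, the models differ only by

$$\Delta_i=F(X_i+\sigma\varepsilon_i)-F(X_i)-\sigma\varepsilon_i,\qquad i\notin S.$$

By (11) and $n^{1-\beta}\le\delta$, Lemma B.3 applies with $s_i=C\delta\sigma|\varepsilon_i|$ off $S$ and $s_i=0$ on $S$. Averaging over the $\varepsilon_i$ bounds the total variation given $z$ by $C\delta\sqrt\Sigma$. Apply (5) and average over the design. ∎

### B.3 Theorem 3.8

**Proof of impossibility.** Suppose $\mathcal E(s,t)<0$. The class grows as $\delta$ decreases, so if $t>3/4$ we may replace $t$ by $3/4$. Then $n^{1-\beta}=o(\delta)$ and $n\sigma\to0$. Take uniform $p$ and Gaussian noise.

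*Case 1 (one of the first two terms is negative).* Use Lemma B.5(b) with $S=\{i:\rho_i\le\tau\}$. By Lemma B.1 when $\tau\le1$, and trivially otherwise,

$$\mathbb E(|S|+\Sigma)\le C\min\{n,\ n^{\beta+1}\sigma\log^{k-1}n\}=o(\delta^{-2}).$$

Also $(n^{1-\beta}+\sigma)\sqrt n\to0$. Hence $\operatorname{ov}(Q_0,Q_1)\to1$.

*Case 2 (the third term is negative and $t\le1/2$).* Put $h=n^\eta(\sigma\sqrt\delta)^{1/\beta}$, with $\eta>0$ so small that $n^2h\delta^2\to0$. Then $h=o(1/n)$.

Let $\chi$ be smooth and supported in $(-1,1)$, with $\sum_l\chi(u-l)^2=1$. For i.i.d. standard normals $g_l$, put

$$F(x)=f_\delta(x)+\sigma\sqrt\delta\,\omega(x)\sum_{l=0}^{\lceil1/h\rceil}g_l\,\chi(x/h-l).$$

Since $\max_l|g_l|=O_{\mathbb P}(\sqrt{\log n})$, we have

$$\|F-f_\delta\|_{\mathcal B}=O_{\mathbb P}(n^{-\beta\eta}\sqrt{\log n}),\qquad\|F'-f_\delta'\|_\infty=o_{\mathbb P}(h^{\beta-1})=o_{\mathbb P}(\delta).$$

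So $F$ satisfies Assumption 3.1 with probability tending to one. Conditioning on that event changes the mixture by $o(1)$.

Use this prior at $\theta=0$. Given the design, the responses are jointly Gaussian with means $f_\delta(X_i)$ and variances $\sigma^2(1+\delta\omega(X_i)^2)=\sigma^2f_\delta'(X_i)^2$. Their correlations are $O(\delta)$ and vanish when $|X_i-X_{i'}|\ge2h$. The correlation matrix $I+E$ therefore has $\mathbb E\|E\|_F^2\le Cn^2h\delta^2\to0$.

By (6) and Lemma B.5(a), this mixture is within $o(1)$ of the law with $f=f_\delta$ and $\theta=1$. In both cases, $R_n^{\rm dir}\to1/2$.

**Proof of achievability.** Suppose $\mathcal E=\mathcal E(s,t)>0$. All estimates below are uniform over the class. Divide $[1/n,1-1/n]$ into equal blocks of length $b$, and each block into equal cells of length $h$, where

$$b\asymp\max\Big\{\sigma^{1/\beta},\frac{\log^2n}n\Big\},\qquad h\asymp n^{-\mathcal E/2}\min\Big\{\frac1n,\ \sigma n^{\beta-1},\ (\sigma\sqrt\delta)^{1/\beta}\Big\}.$$

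Then

$$n^2h\delta^2\to\infty,\qquad nh\to0,\qquad h^{2\beta}/\sigma^2=o(\delta),\qquad1/n=o(\delta^2).\tag{14}$$

Since $s>1$, Lemma B.4 applies on all cells, with $\kappa=1$. Split the sample into two halves.

*Step 1 (pilot fit).* Cut each block into $2k+1$ equal parts. With probability tending to one, every part contains a point of the first half, and $\max_i|e_i|\le C\sqrt{\log n}$. On each block, let $\hat f$ be the polynomial of degree at most $k$ through one observation from each odd-numbered part.

These nodes are at least $cb$ apart, and interpolation reproduces the Taylor polynomial of $f$ of degree $\lceil\beta\rceil-1$. The Taylor remainder is $O(b^\beta)$, with derivative $O(b^{\beta-1})$, and $\sigma\le Cb^\beta$. Hence, on all blocks,

$$|\hat f'-f'|\le\eta_n:=Cb^{\beta-1}\sqrt{\log n}.$$

As $\beta\ge2$ and $s>1$, we have $b^{\beta-1}\le Cn^{-1/2}$, so $\eta_n=o(\delta)$. Moreover $h\le Cn^{-\mathcal E/2}\min(\sigma n^{\beta-1},\sigma^{1/\beta})$, so $h\eta_n\le\sigma$ for large $n$. Condition on a first half with these properties.

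*Step 2 (corrected pair differences).* Let $\mathcal K$ be the kernel of the orthogonal projection $\mathsf P$ from $L^2[0,1]$ onto polynomials of degree at most $k$. It is bounded and symmetric, and $\int\mathcal K(u,u')\,du'=1$.

Call a cell *usable* if it contains exactly two points of the second half. Denote them by $(X_1,Y_1)$ and $(X_2,Y_2)$, with rescaled positions $U_1,U_2\in[0,1]$. For a usable cell $c$ with center $x_c$, put

$$S_c=\frac{\mathcal K(U_1,U_2)}{2\sigma^2}\big(Y_1-\hat f(X_1)-Y_2+\hat f(X_2)\big)^2,\qquad A_c=\hat f'(x_c)^2.$$

Condition also on which points fall in which cells. The $S_c$ are then independent. Within a usable cell, $U_1$ and $U_2$ are i.i.d. with density $1+O(1/n)$.

Let $g$ be $(f-\hat f)/\sigma$ in the rescaled coordinate, minus its value at the center. Then $|g|\le h\eta_n/\sigma\le1$ and $\|g-\mathsf Pg\|_2\le Ch^\beta/\sigma$. Lemma B.4 gives $\operatorname{Var}S_c\le C$ and

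$$\mathbb ES_c=v(x_c)+\frac12\iint\mathcal K(u,u')\big(g(u)-g(u')\big)^2du\,du'+O(1/n).$$

The middle term equals $\|g\|_2^2-\langle g,\mathsf Pg\rangle=\|g-\mathsf Pg\|_2^2$. By (14) and Step 1,

$$\mathbb ES_c=1-\theta+\theta A_c+o(\delta).\tag{15}$$

*Step 3 (the slopes vary enough).* Let $B_c$ indicate that $c$ is usable. Then $\pi_c=\mathbb EB_c\asymp n^2h^2$, so $N_0=\sum_c\pi_c\asymp n^2h$. Put $z_c=f'(x_c)^2-\mu$, with $\mu$ chosen so that $\sum_c\pi_cz_c=0$. A Riemann sum and (14) give

$$D_0:=\sum_c\pi_cz_c^2\ge cN_0\big(\operatorname{Var}(f'(U)^2)-C/n\big)\ge c'N_0\delta^2\to\infty.$$

Apply (10) with the bounded weights $1$, $z_c^2$ and $z_c$. The number of usable cells is $N=N_0(1+o_{\mathbb P}(1))$, and

$$\sum_cB_cz_c^2=D_0(1+o_{\mathbb P}(1)),\qquad\frac1N\Big(\sum_cB_cz_c\Big)^2=o_{\mathbb P}(D_0).$$

Replacing $f'(x_c)^2$ by $A_c$ changes the square root of the centered sum of squares by at most $C\eta_n\sqrt N=o(\delta\sqrt N)$. Let $\bar A$ be the average of $A_c$ over usable cells. With probability tending to one,

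$$D:=\sum_{c\ \rm usable}(A_c-\bar A)^2\ge cN\delta^2\to\infty.$$

*Step 4 (decision).* Put $\hat\theta=D^{-1}\sum_{c\ \rm usable}(A_c-\bar A)S_c$. By (15) and Cauchy–Schwarz, its conditional bias is $o(\delta)\sqrt{N/D}=o(1)$. Its conditional variance is at most $C/D=o(1)$. Hence $\hat\theta-\theta\to0$ in probability, uniformly over the class. Returning the nearest label gives $R_n\to0$. ∎
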